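# Optimal Sampling Schedules for Learning *Dynamical* Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how few snapshots of a linear dynamical system suffice to learn its directed acyclic graph when the sampling instants can be chosen freely. The noise sources are wide-sense stationary with a common unknown power spectral density, every node has at most $q$ parents, and correlations decay on a time scale $\tau$. The guarantee of Veedu, Deka and Salapaka uses order $\tau^2$ snapshots, and every method that samples consecutively needs order $\tau$. It is shown that the best fixed schedule uses

$$\tau^{\,1-\frac{1}{2q+2}+o(1)}$$

snapshots. The cost is therefore sublinear in the memory, with an exponent set by the in-degree. The lower bound covers every placement of the snapshots and any number of restarts, even for white noise and strictly causal filters. Randomizing the schedule cannot bring the exponent below $1-\frac1{2q+1}$. For $q=1$ it lowers the exponent from $3/4$ to exactly $2/3$.

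## 1 Introduction

A *dynamical* DAG (DDAG) is the graph of a linear dynamical system (LDS) in which each node receives filtered copies of its parents and its own noise. Veedu, Deka and Salapaka (2024) showed that a DDAG with $p$ nodes and in-degree $q$ can be learned from $n=O(q\log(p/q))$ trajectories when the noise spectra are equal. They considered restart and record sampling and continuous sampling, and obtained the same guarantee for both.

Each of these trajectories has $N\gtrsim\tau^2$ consecutive snapshots, where $\tau$ is the correlation time. The accompanying lower bound does not involve $\tau$. When the memory is long and measurements are expensive, the total $nN$ is the relevant cost. We ask how far it can be reduced by any sampling strategy and any estimator.

### 1.1 Related Work

**DAG and LDS Learning:** Ordering nodes by conditional variances is the method of Chen et al. (2019). Gao et al. (2022) and Daskalakis et al. (2025) give upper and lower bounds for static DAGs, where memory plays no role. Doddi et al. (2022) analyze the two strategies above for undirected networks. The lower bound of Hannak et al. (2014) for time-series graphs does not depend on the correlation width. Tank et al. (2019) study identifiability under regular subsampling. To our knowledge, no earlier result optimizes DDAG recovery over sampling schedules.

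**Sparse Sampling:** Sparse rulers and nested arrays (Pal and Vaidyanathan, 2010) cover all lags with few instants. Eldar et al. (2020) analyze them for estimating a $d\times d$ Toeplitz covariance, and Cheng and Chen (2026) treat one-bit data. Eldar et al. show that, without a rank assumption, covariance estimation requires $\Omega(d)$ readings in total. Our results show that the graph can be found polynomially faster, with no rank assumption.

**Techniques:** Estimating polynomials of a covariance by cycles, with too few samples to estimate the covariance itself, follows Kong and Valiant (2017). Priors with matching moments go back to Lepski et al. (1999). Hiding a sign in a long product or cycle appears in Verbin and Yu (2011) and Urschel et al. (2017). We also use the iterated Gaussian integration by parts of Nourdin and Peccati (2010), and the constant-modulus waveform of minimum shift keying (Pasupathy, 1979).

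**Contribution:** With all other parameters fixed and a sufficiently small edge-strength threshold, the number of snapshots scales as follows.

| Sampling | Snapshots |
|---|---|
| Guarantee of Veedu et al. | $O(\tau^2)$ |
| Best use of consecutive samples | $\tau^{1+o(1)}$ |
| **Best fixed schedule** | $\tau^{1-1/(2q+2)+o(1)}$ |
| Best randomized schedule | at least $\tau^{1-1/(2q+1)-o(1)}$, attained for $q=1$ |

The main result is the lower bound for fixed schedules. A prior chosen independently of the schedule cannot prove it, since such a bound would also apply to randomized schedules, and these do better when $q=1$. Our prior avoids the lags that the schedule observes most often. It does so while keeping the noise spectra exactly equal and every edge strong at every frequency.

Section 2 defines the model. Section 3 reconstructs the DDAG from polynomial functionals of the spectrum. Sections 4 and 5 give the upper and lower bounds. The longer proofs are in the supplementary material.

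*Notations:* An integral without limits is the average over $\omega\in[-\pi,\pi]$, and $\|U\|_1,\|U\|_2$ refer to this measure. The Fourier coefficients of $U$ are $\widehat U(k)=\int U(\omega)e^{\mathrm i\omega k}$. For a matrix, $\|\cdot\|$ is the spectral norm and $\Phi_C$ is the principal submatrix on $C$. An empty determinant equals one. Constants in $\lesssim$ and $O(\cdot)$ may depend on $q,\beta,M,C_0$ and on the parameter $\varepsilon$ of Section 5, but not on $\tau$ or the schedule.

## 2 System Model and Sampling Schedules

**LDS model:** Let $G$ be a DAG on $p$ nodes, with parent sets $pa(j)$. The real-valued states satisfy

$$x_j(t)=\sum_{i\in pa(j)}(h_{ji}\star x_i)(t)+e_j(t),\qquad t\in\mathbb Z .$$

The $e_j$ are independent, centered, stationary Gaussian processes with a common unknown spectral density $\sigma(\omega)$. If $H(\omega)$ is the matrix of transfer functions, the power spectral density matrix (PSDM) is

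$$\Phi=\sigma\,(I-H)^{-1}\big((I-H)^{-1}\big)^*.$$

The autocorrelation is $R(k)=\mathbb E\,x(t+k)x(t)^T=\widehat\Phi(k)$.

**Definition 2.1.** The class $\mathcal H=\mathcal H_{p,q}(\beta,M,C_0,\tau)$ consists of the LDS with in-degree at most $q$ such that, for all $\omega$ and $k$,

$$|H_{ji}(\omega)|\ge\beta\ \text{ for } i\in pa(j),\qquad M^{-1}I\preceq\Phi(\omega)\preceq MI,\qquad \|R(k)\|\le C_0e^{-|k|/\tau}.$$

These are the assumptions of Veedu et al., whose decay parameter is $\rho=e^{1/\tau}$. Throughout, $q\ge1$, $M>1$, $C_0>1$ and $\tau\ge1$.

**Sampling schedules:** A *schedule* is a list of finite sets $S_1,\dots,S_n\subset\mathbb Z$. For each $l$, an independent realization, called a *record*, is observed at all nodes at the times in $S_l$. The *cost* is $\sum_l|S_l|$. Restart and record sampling uses $n$ intervals of length $N$, and continuous sampling uses one interval of length $nN$.

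Let $r(k)$ count the ordered pairs $(t,t')$ in a common record with $t-t'=k$. If the cost is at most $m$, then

$$r(k)=r(-k)\le m,\qquad \sum_k r(k)\le m^2. \tag{1}$$

**Definition 2.2.** $m_{\rm fix}$ is the least cost of a schedule for which some estimator recovers $G$ with probability at least $2/3$ for every LDS in $\mathcal H$. The quantity $m_{\rm rand}$ is defined in the same way, except that the schedule may be drawn at random, independently of the process. Its largest possible cost is charged.

**Remark 2.3.** Consecutive sampling costs $\Omega(\tau)$ when $p\ge3$ and $\beta$ is small. Take white noise and the single edge $x_3(t)=\beta x_i(t-k)+e_3(t)$, where $k=\lfloor\tau\log(C_0/\beta)\rfloor$. The choices $i=1$ and $i=2$ both lie in $\mathcal H$, and they have the same law on any $k$ consecutive instants.

## 3 Reconstructing DDAGs from Polynomials of the PSDM

Veedu et al. use the conditional spectral density $\det\Phi_{C\cup\{j\}}/\det\Phi_C$. We clear its denominator and average over frequency. For nodes $i,j$ and a set $C\not\ni j$ with $|C|\le q$, define

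$$\Gamma(i,j,C)=\int\big(\det\Phi_{C\cup\{j\}}-\Phi_{ii}\det\Phi_C\big),\qquad \gamma=\beta^2M^{-q-1}.$$

The integrand has degree at most $q+1$ in the entries of $\Phi$.

**Lemma 3.1.** *Let $i$ be a source, and let $C$ contain no descendant of $j$. Then $\Gamma(i,j,C)=0$ if $pa(j)\subseteq C$, and $\Gamma(i,j,C)\ge\gamma$ otherwise.*

*Proof.* At each frequency, the determinant ratio is the minimum spectral density of $x_j$ minus a linear combination of $x_C$. The noise $e_j$ is independent of the nodes in $C\cup pa(j)$. So the ratio equals $\sigma+\min_v v\Phi v^*$, where $v$ ranges over row vectors that agree with row $j$ of $H$ outside $C$. This minimum is zero if $pa(j)\subseteq C$, and at least $\beta^2/M$ otherwise. Finally, $\Phi_{ii}=\sigma$ and $\det\Phi_C\ge M^{-q}$. ∎

**Algorithm 1** (input: estimates $\widetilde\Gamma$).

1. Choose $i$ such that $\widetilde\Gamma(i,j,\emptyset)>-\gamma/2$ for all $j$. Set $\mathcal S=\emptyset$.
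2. Repeat $p$ times:
   - Find $j\notin\mathcal S$ such that $\widetilde\Gamma(i,j,C)<\gamma/2$ for some $C\subseteq\mathcal S$ with $|C|\le q$.
   - Declare a smallest such $C$ to be the parent set of $j$, and add $j$ to $\mathcal S$.

**Lemma 3.2.** *If $|\widetilde\Gamma-\Gamma|<\gamma/2$ for all arguments, Algorithm 1 returns $G$.*

*Proof.* Every source passes step 1. A non-source $i$ fails, because $\Gamma(i,j,\emptyset)=-\Gamma(j,i,\emptyset)\le-\gamma$ for a source $j$.

Suppose $\mathcal S$ contains the parents of all its members. Then it contains no descendant of any $j\notin\mathcal S$. By Lemma 3.1, the test in step 2 passes exactly when $pa(j)\subseteq C$. Some $j$ passes by acyclicity, its smallest passing set is $pa(j)$, and the property of $\mathcal S$ is preserved. ∎

## 4 Finite Sample Analysis under Sparse Schedules

In this section $L=\lceil\tau\log(c_1\tau)\rceil$, where $c_1$ is a large constant. Let $\Phi^L$ be the Fourier series of $\Phi$ truncated to $|k|\le L$. Then $\|\Phi-\Phi^L\|\le2C_0/c_1$. We choose $c_1$ so that replacing $\Phi$ by $\Phi^L$ changes each $\Gamma$ by less than $\gamma/4$.

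### 4.1 Non-Asymptotic Estimation Error

For an integer $1\le\nu\le\sqrt L$, consider the periodic nested array

$$S(\nu)=\{t\in[-L,2L)\cap\mathbb Z:\ \nu\mid t\ \text{ or }\ (t\bmod\nu^2)<\nu\}.$$

It has $O(L/\nu)$ elements. Put $r_0=\lfloor L/\nu^2\rfloor$. For $|k|\le L$, each run $\{l\nu^2,\dots,l\nu^2+\nu-1\}$ with $0\le l<r_0$ contains exactly one $t$ with $\nu\mid t+k$. Let $\widetilde R(k)$ be the average of $x(t+k)x(t)^T$ over these $r_0$ times. Then $\sum_{|k|\le L}\widetilde R(k)e^{-\mathrm i\omega k}$ is an unbiased estimate of $\Phi^L$.

**Lemma 4.1.** *Let $U_1,\dots,U_h$ be entries of $\Phi^L$, with $h\le q+1$, and let $\widetilde U_1,\dots,\widetilde U_h$ be their estimates from $h$ independent records. Then*

$$\mathbb E\Big(\int\prod_l\widetilde U_l-\int\prod_lU_l\Big)^2\lesssim \frac{L^{h-1}}{r_0^{\,h}}.$$

*Proof.* A centered Gaussian vector $X$ with covariance at most $MI$ satisfies $\operatorname{Var}(X^TQX)\le2M^2\|Q\|_F^2$. Different lags use different ordered pairs of times, so

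$$\operatorname{Var}\sum_kc_k\widetilde R_{ij}(k)\le\frac{2M^2}{r_0}\sum_kc_k^2. \tag{2}$$

Write $\widetilde U_l=U_l+E_l$ and expand the product. After relabeling, a term with $j\ge1$ error factors is

$$\sum_{k_1,\dots,k_j}\widehat E_1(k_1)\cdots\widehat E_j(k_j)\,\widehat U(-k_1-\dots-k_j),$$

where $U$ is the product of the remaining entries. By independence and (2), its second moment is at most $(2M^2/r_0)^j(2L+1)^{j-1}\|U\|_2^2$. The claim follows because $U$ is bounded and $r_0\le L$. ∎

### 4.2 Sample Complexity Bounds: Upper Bound

**Theorem 4.2.** *For $\delta\in(0,1/2)$, there is a fixed schedule of cost*

$$O\Big((\tau\log 2\tau)^{1-\frac1{2q+2}}\log(p/\delta)\Big)$$

*from which Algorithm 1 recovers $G$ with probability at least $1-\delta$, for every LDS in $\mathcal H$.*

*Proof.* Take $\nu=\lfloor cL^{1/(2q+2)}\rfloor$ for a small constant $c$, enlarging $c_1$ so that $\nu\ge1$. Then $L^q/r_0^{q+1}\lesssim c^{2q+2}$.

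Expand the determinants in $\Gamma$, and estimate each monomial as in Lemma 4.1 from $q+1$ records. For small $c$, the total error is below $\gamma/2$ with probability at least $3/4$. There are $O(p^{q+2})$ arguments of $\Gamma$. Medians over $O(\log(p/\delta))$ repetitions therefore meet the hypothesis of Lemma 3.2 with probability $1-\delta$. Each record costs $O(L/\nu)$. ∎

Taking $\nu=1$ instead gives restart and record sampling at cost $O(\tau\log(2\tau)\log(p/\delta))$, which matches the exponent in Remark 2.3.

**Theorem 4.3.** *For $q=1$ and fixed $p$, $m_{\rm rand}\le\tau^{2/3+o(1)}$.*

The proof is in Supplementary Section D.

## 5 Sample Complexity Bounds: Lower Bound

**Theorem 5.1.** *There is $\beta_0=\beta_0(q,M,C_0)>0$ such that, for $\beta\le\beta_0$ and $p\ge q+2$, as $\tau\to\infty$,*

$$m_{\rm fix}\ge\tau^{1-\frac1{2q+2}-o(1)},\qquad m_{\rm rand}\ge\tau^{1-\frac1{2q+1}-o(1)}.$$

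*Both bounds hold even if it is known that $\sigma\equiv1$ and that all filters are strictly causal with finite impulse response.*

For fixed $p$ and $\beta$, Theorems 4.2 and 5.1 give $m_{\rm fix}=\tau^{1-1/(2q+2)+o(1)}$. The lower bounds also apply to the number of scalar readings when each sensor has its own sampling times, since revealing a full snapshot at each such time can only help.

### 5.1 The Hard Ensemble

Fix $\varepsilon\in(0,1/4)$. In this section and in Supplementary Sections A–C,

$$L=2\lfloor\tau^{1-\varepsilon}/2\rfloor,\qquad d=\lceil L^{1+\varepsilon}\rceil=o(\tau).$$

Fix a set $\mathcal K\subset\mathbb Z$ of *forbidden lags* with $|\mathcal K|\le L^{1-\varepsilon}$. All estimates are uniform in $\mathcal K$.

**A filter that avoids $\mathcal K$:** Let $\psi$ be real, smooth, even and supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}\psi(t-\ell)^2=1$. For $0\le\ell\le L$ and $\omega\in[0,\pi]$, put

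$$\psi_\ell(\omega)=\psi(L\omega/\pi-\ell),\qquad g_\ell(\omega)=\mathrm i^\ell\psi_\ell(\omega),\qquad g_\ell(-\omega)=\overline{g_\ell(\omega)}.$$

Since $L$ is even, each $g_\ell$ is smooth on the circle and has real Fourier coefficients. Let $w_\ell$ be $g_\ell$ with the coefficients in $\mathcal K$ deleted. With independent uniform signs $\zeta_\ell$, define

$$g=\sum_\ell\zeta_\ell g_\ell,\qquad W=\sum_\ell\zeta_\ell w_\ell.$$

At each frequency at most two terms of $g$ are nonzero, one real and one imaginary. Hence $|g|\equiv1$.

**A path between two graphs:** The active nodes are $1,\dots,q-1,a,b,o$. All other nodes are isolated and can be ignored. The *levels* are $\operatorname{lev}(i)=i$, $\operatorname{lev}(a)=\operatorname{lev}(b)=q$ and $\operatorname{lev}(o)=q+1$. For $s\in[0,\pi]$, put $\eta=e^{\mathrm is\operatorname{sgn}\omega}$ and

$$(z_a,z_b)=\begin{cases}(1+\eta,\ 1-\eta),&q\ge2,\\ (2\cos\frac s2,\ 2\sin\frac s2),&q=1.\end{cases}$$

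Let $\lambda\in(0,1)$ be a small constant. With unit white noises and the convention $e_0=0$, define in the frequency domain

$$y_j=e_j-\lambda e_{\operatorname{lev}(j)-1}\quad(j\ne o),\qquad y_o=e_o+W\Big(\sum_{i=1}^{q-1}\lambda^ie_i+\lambda^q(z_ae_a+z_be_b)\Big).$$

Solving for the noises gives $y=B^sy+e$. The entries of $B^s$ that can be nonzero are

$$\begin{aligned}B_{ji}&=-\lambda^{\operatorname{lev}(j)-i}&&(j\ne o,\ 1\le i<\operatorname{lev}(j)),\\ B_{oi}&=W\Big(\sum_{l=i}^{q-1}\lambda^{2l-i}+2\lambda^{2q-i}\Big)&&(1\le i<q),\\ B_{oa}&=\lambda^qz_aW,\qquad B_{ob}=\lambda^qz_bW.\end{aligned} \tag{3}$$

At $s=0$ the parents of $o$ are $1,\dots,q-1,a$. At $s=\pi$ they are $1,\dots,q-1,b$. Call these two graphs $G_0$ and $G_\pi$. Both have in-degree $q$.

Let $\Psi^s$ be the PSDM of $y$. Since $|z_a|^2+|z_b|^2=4$, we have $\Psi_{oo}=1+c_\lambda|W|^2$ with $c_\lambda$ independent of $s$. The other diagonal entries are constants. For $q\ge2$, the nonzero off-diagonal entries are the following and their conjugate transposes:

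$$\Psi_{j,\operatorname{lev}(j)-1}=-\lambda\ \ (j\ne1,o),\qquad\Psi_{ab}=\lambda^2,\qquad\Psi_{o1}=\lambda W,\qquad\Psi_{oa}=-\Psi_{ob}=\lambda^q\eta W. \tag{4}$$

For $q=1$ they are $\Psi_{oa}=\lambda z_aW$ and $\Psi_{ob}=\lambda z_bW$.

**Random phases:** Call the nodes of levels $2,\dots,q$ *inner*. For an inner node $i$, let $\theta_i$ be the odd function given on $[0,\pi]$ by

$$\theta_i=(\log L)\sum_{\ell=1}^{L-1}\xi_{i\ell}\,\psi_\ell^2 ,$$

where the $\xi_{i\ell}$ are standard normals, independent of each other and of $\zeta$. For the other nodes, $\theta_i=0$. Define

$$D=\operatorname{diag}\big(e^{\mathrm i\theta_i-\mathrm i\omega d\operatorname{lev}(i)}\big),\qquad H^s=DB^sD^*,\qquad\Phi^s=D\Psi^sD^*.$$

Because $D$ is unitary, $\Phi^s$ is the PSDM of the LDS with transfer matrix $H^s$ and unit white noise.

### 5.2 Indistinguishability

**Lemma 5.2.** *Let $\lambda=\lambda(q,M,C_0)$ be small enough, $\beta\le\beta_0:=\lambda^q/4$, and $s\in\{0,\pi\}$. With probability $1-o(1)$ over $(\zeta,\xi)$, there is an LDS in $\mathcal H$ with graph $G_s$, unit white noise and strictly causal finite filters, with the following property. Under every schedule of cost at most $L$, its data law is within $o(1)$ in total variation of the law given by $\Phi^s$.*

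Let $P_s$ be the law of the data under $\Phi^s$, averaged over $(\zeta,\xi)$. The same $(\zeta,\xi)$ is used in all records.

**Lemma 5.3.** *Consider a schedule of cost at most $m$, where $1\le m\le L$. Put $\mu=m/L$ and $r_*=\max_{k\notin\mathcal K}r(k+qd)$. Then*

$$\operatorname{TV}(P_0,P_\pi)\lesssim\mu+(\log L)^q\sqrt L\,\mu^q\Big(\mu+\sqrt{r_*/L}\Big).$$

The proofs are in Supplementary Sections B and C. The idea behind Lemma 5.3 is as follows. The random phases average out products of PSDM entries that do not form closed walks. By (4), a closed walk that detects $s$ has at least $q+1$ steps, and one of them is the entry $(o,1)$. That entry lives on lags that the schedule observes at most $r_*$ times.

*Proof of Theorem 5.1.* By Lemma 5.2, an estimator with success probability $2/3$ forces $\operatorname{TV}(P_0,P_\pi)\ge1/3-o(1)$. For a randomized schedule, this holds on average over the schedule, provided $\mathcal K$ does not depend on it.

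For a fixed schedule of cost at most $m=L^{1-1/(2q+2)-\varepsilon}$, choose

$$\mathcal K=\{k:\ r(k+qd)>m^2/L^{1-\varepsilon}\}.$$

By (1), $|\mathcal K|\le L^{1-\varepsilon}$. Also $r_*/L\le L^\varepsilon\mu^2$. Lemma 5.3 gives

$$\operatorname{TV}(P_0,P_\pi)\lesssim\mu+(\log L)^qL^{(1+\varepsilon)/2}\mu^{q+1}\to0.$$

For a randomized schedule of cost at most $m=L^{1-1/(2q+1)-\varepsilon}$, choose $\mathcal K=\emptyset$. Then $r_*/L\le\mu$. For every realization of the schedule,

$$\operatorname{TV}(P_0,P_\pi)\lesssim\mu+(\log L)^q\sqrt{L\mu^{2q+1}}\to0.$$

Both conclusions contradict the required separation. Since $L\asymp\tau^{1-\varepsilon}$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## Conclusion

The sampling strategy changes the cost of learning a DDAG by a power of the memory. For fixed schedules the optimal exponent is $1-1/(2q+2)$, and nested arrays attain it. For randomized schedules the exponent is $2/3$ when $q=1$. For $q\ge2$ we have shown only that it lies between $1-1/(2q+1)$ and $1-1/(2q+2)$. The results concern fixed $q$ and small fixed $\beta$, and they do not cover schedules that adapt to the observed values.

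# Supplementary Material

A quantity is *negligible* if it is $O(L^{-c})$ for every fixed $c$.

## A Properties of the Filter $W$

The $g_\ell$ are bounded, have supports of measure $O(1/L)$, and overlap at most in pairs. Deleting Fourier coefficients is an orthogonal projection. Therefore

$$\Big\|\sum_\ell c_\ell w_\ell\Big\|_2^2\lesssim\frac{|c|^2}{L},\qquad\sum_\ell\Big|\int U\overline{w_\ell}\Big|^2\lesssim\frac{\|U\|_2^2}{L}, \tag{5}$$

where $|c|$ is the Euclidean norm. The second inequality is the dual of the first, and both also hold for the $g_\ell$.

The value $(g_\ell-w_\ell)(\omega)$ is the inner product of $g_\ell$ with a sum of $|\mathcal K|$ orthonormal exponentials. Hence, for every $\omega$,

$$\sum_\ell|(g_\ell-w_\ell)(\omega)|^2\lesssim|\mathcal K|/L\le L^{-\varepsilon},\qquad\sum_\ell|w_\ell(\omega)|^2\lesssim1. \tag{6}$$

Call $\zeta$ *good* if $\|g-W\|_\infty\le1/2$. In that case $1/2\le|W|\le3/2$. The function $g-W$ has Lipschitz constant at most $|\mathcal K|^{1/2}\|g'\|_2\lesssim L^{3/2}$. Hoeffding's inequality, (6) and a grid of $L^2$ frequencies show that $\zeta$ is bad with negligible probability.

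By (6), $\|W\|_\infty\lesssim\sqrt L$ always, and changing one sign changes $W$ by $O(1)$.

## B Proof of Lemma 5.2

Except with negligible probability, $\zeta$ is good and all $|\xi_{i\ell}|\le\log L$. Assume both.

For $s\in\{0,\pi\}$, the numbers $z_a,z_b$ are constants. Each nonzero entry of $H^s$ has the form $e^{-\mathrm i\omega dl}U$ with $1\le l\le q$. Here $U$ is a constant multiple of $e^{\mathrm i(\theta_j-\theta_i)}$ or of $We^{\mathrm i(\theta_j-\theta_i)}$.

For each fixed $n$, the derivatives satisfy $\|W^{(n)}\|_2\le\|g^{(n)}\|_2=O_n(L^n)$. Leibniz's rule gives $\|U^{(n)}\|_2=O_n((L\log^2L)^n)$. By Cauchy–Schwarz,

$$\sum_{|k|\ge d}|\widehat U(k)|=O_n\big((L\log^2L)^n d^{1/2-n}\big).$$

Since $n$ is arbitrary, this is negligible. Delete these coefficients to obtain $H^\circ$. Its impulse responses are real and supported in $[1,(q+1)d]$. Let $\Phi^\circ$ be its PSDM under unit white noise.

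We check the three conditions of Definition 2.1 for large $\tau$.

- By (3), every edge has $|H^\circ_{ji}|\ge\lambda^q/2-o(1)\ge\beta_0$.
- Fix $M'$ with $1<M'<\min(M,C_0)$. The norm $\|H^\circ\|$ is at most $\lambda$ times a constant depending only on $q$. For small $\lambda$, the eigenvalues of $\Phi^\circ$ therefore lie in $[1/M',M']$.
- Since $H^\circ$ is nilpotent, $\Phi^\circ$ is a trigonometric polynomial of degree $O(d)=o(\tau)$. Its nonzero coefficients satisfy $\|R(k)\|\le M'\le C_0e^{-|k|/\tau}$.

Finally, the data covariances under $\Phi^s$ and $\Phi^\circ$ have dimension $O(L)$, have eigenvalues bounded below, and differ negligibly in norm. The Gaussian KL formula and Pinsker's inequality show that their total variation distance is negligible. ∎

## C Proof of Lemma 5.3

We may assume $L\mu^{2q+2}\le1$, since otherwise the bound is trivial. We bound the $L^1$ norm of the $s$-derivative of the density of $P_s$, uniformly in $s$.

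### C.1 Polynomial norms

Let $u$ be the argument of the characteristic function of the data. For a matrix function $F$, put

$$Q[F](u)=-\frac12\sum_l\sum_{t,t'\in S_l}u^l(t)^T\widehat F(t-t')\,u^l(t').$$

With $A=Q[\Phi^s]$, the characteristic function of $P_s$ is $\mathbb Ee^A$.

For a homogeneous polynomial $P$ in $u$, let $\|P\|$ be the Euclidean norm of its symmetric coefficient tensor. We use three facts.

**(i)** If $F$ has a single nonzero entry $U$, then by (1),

$$\|Q[F]\|^2\le\sum_kr(k)|\widehat U(k)|^2\le\min\big(m^2\|U\|_1^2,\ m\|U\|_2^2\big).$$

**(ii)** Symmetrization is a contraction, so $\|PP'\|\le\|P\|\|P'\|$. Also, for two families of real homogeneous polynomials, each family of a single degree,

$$\Big\|\sum_\ell c_\ell Y_\ell\Big\|^2\le\Lambda|c|^2\ \text{ for all real }c\quad\Longrightarrow\quad\Big\|\sum_\ell K_\ell Y_\ell\Big\|^2\le\Lambda\sum_\ell\|K_\ell\|^2.$$

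To see this, apply the hypothesis to each tensor coordinate of $(K_\ell)_\ell$. The same implication holds in mean square when the $Y_\ell$ are random and the $K_\ell$ are deterministic.

**(iii)** Let $\|f\|_{\mathcal F}$ be the $L^1$ norm of the function whose Fourier transform is $f$. If $P$ has degree $2k$ and $F\succeq cI$ is a PSDM, then

$$\|Pe^{Q[F]}\|_{\mathcal F}\le\sqrt{(2k)!}\;c^{-k}\|P\|.$$

Indeed, the function in question is $\pm P(\nabla)$ applied to a Gaussian density with covariance $\Sigma\succeq cI$. Its ratio to that density is a Hermite polynomial with second moment $(2k)!\,\|P\circ\Sigma^{-1/2}\|^2$.

By (3), $\lambda_{\min}(\Phi^s)\ge\|I-H^s\|^{-2}\gtrsim(1+\|W\|_\infty)^{-2}$. Below, estimates conditional on $\zeta$ are stated for good $\zeta$, and they use only $\|W\|_\infty\lesssim1$. For bad $\zeta$ they hold with an extra factor $L^{O(1)}$, so bad $\zeta$ contribute negligibly. All identities hold for every $\zeta$. Negligible errors are absorbed in $\mu\ge1/L$.

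### C.2 Integration by parts in the phases

Assume $q\ge2$ and fix $\zeta$.

For a square-integrable function $F$ of finitely many independent standard normals, there is a vector field $\mathbf v$ in the same variables such that

$$\mathbb E[(F-\mathbb EF)f]=\mathbb E[\mathbf v\cdot\nabla f],\qquad\mathbb E|\mathbf v|^2\le\operatorname{Var}F, \tag{7}$$

for every smooth $f$ with bounded gradient. Explicitly, $\mathbf v=\sum_{j\ge1}j^{-1}\nabla F^{[j]}$, where $F^{[j]}$ is the Hermite component of degree $j$. We apply (7) coefficientwise to polynomials in $u$.

Split $\partial_sA=\sum_{\ell=0}^{L-1}F_1^\ell$, where $F_1^\ell$ is the contribution of $|\omega|\in[\ell\pi/L,(\ell+1)\pi/L]$. By (i),

$$\|F_1^\ell\|\lesssim\mu,\qquad\|\partial A/\partial\xi_{i\ell}\|\lesssim\mu\log L.$$

Both polynomials depend only on the variables $\xi_{j\ell'}$ with $|\ell'-\ell|\le1$.

Recursively, let $F_{k+1}^\ell=\mathbf v\cdot\nabla_\xi A$, where $\mathbf v$ is the field of $F_k^\ell$. By induction, $F_k^\ell$ has degree $2k$ in $u$ and depends only on indices within $k$ of $\ell$. Each field thus has $O(1)$ components, and for $k\le q+1$,

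$$\mathbb E_\xi\|F_k^\ell\|^2\lesssim\mu^{2k}(\log L)^{2k-2}.$$

Put $\bar F_k=\sum_\ell\mathbb E_\xi F_k^\ell$ and $Z=\sum_\ell(F_{q+1}^\ell-\mathbb E_\xi F_{q+1}^\ell)$. Applying (7) $q$ times with $f=e^A$ gives the exact identity

$$\partial_s\mathbb E_\xi e^A=\sum_{k=1}^{q+1}\bar F_k\,\mathbb E_\xi e^A+\mathbb E_\xi[Ze^A]. \tag{8}$$

Summands of $Z$ whose indices differ by more than $2q+2$ are independent. Hence

$$\mathbb E_\xi\|Z\|^2\lesssim L\mu^{2q+2}(\log L)^{2q}. \tag{9}$$

To identify $\bar F_k$, replace $u$ by $\sqrt t\,u$ in (8) and divide by $\mathbb E_\xi e^{tA}$. The left side becomes $\partial_s\log\mathbb E_\xi e^{tA}$. The last term is $O(t^{q+2})$ as $t\to0$, because $Z$ is centered. Comparing powers of $t$ gives

$$\bar F_k=\partial_s\kappa_k/k!,\qquad 1\le k\le q+1,$$

where $\kappa_k$ is the $k$th cumulant of $A$ over $\xi$.

### C.3 The cumulants

We claim that there are real polynomials $K_{k,\ell}$ of degree $2k$, not depending on $(\zeta,\xi)$, such that for $1\le k\le q+1$,

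$$\Big\|\bar F_k-\sum_\ell\zeta_\ell K_{k,\ell}\Big\|\lesssim\mu,\qquad\sum_\ell\|K_{k,\ell}\|^2\lesssim L\mu^{2k},\qquad K_{k,\ell}=0\ \text{ for }k<q. \tag{10}$$

Since $\Phi^s(-\omega)=\Phi^s(\omega)^T$, we can write

$$A=\sum_{i,j}\frac1\pi\int_0^\pi\Phi^s_{ij}(\omega)\,T_{ij}(\omega)\,d\omega,\qquad T_{ij}(\omega)=-\frac12\sum_l\sum_{t,t'\in S_l}u_i^l(t)u_j^l(t')e^{\mathrm i\omega(t-t')}.$$

Here $\|T_{ij}(\omega)\|\le m$. Expand $\kappa_k$ multilinearly over lists of $k$ entries and frequencies $\omega_1,\dots,\omega_k$. Each integrand is a product of entries of $\Psi^s$, of $k$ forms $T_{ij}$, and of the joint cumulant of the factors $D_i\overline{D_j}$.

This joint cumulant is bounded and does not depend on $s$ or $\zeta$. It vanishes unless all the frequencies are within $O(1/L)$ of one another, because otherwise the factors split into two independent groups. There are three kinds of terms.

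*Boundary terms.* Suppose some frequency is within $\pi/L$ of $0$ or $\pi$. The contributing region has measure $O(L^{-k})$. These terms contribute $O(\mu^k)$ to $\|\partial_s\kappa_k\|$. At all other frequencies, $\sum_{\ell=1}^{L-1}\psi_\ell^2=1$.

*Unbalanced lists.* View the entry $(i,j)$ as an arrow from $j$ to $i$. Call a list *balanced* if every inner node has equally many incoming and outgoing arrows.

Every partition of an unbalanced list has an unbalanced block. The moment of that block has modulus

$$\Big|\mathbb E\exp\Big(\mathrm i\log L\sum_{i,\ell} c_{i\ell}\xi_{i\ell}\Big)\Big|.$$

For some inner node $i$, the coefficients $c_{i\ell}$ sum to a nonzero integer, and at most $2k$ of them are nonzero. Thus $\sum_\ell c_{i\ell}^2\ge1/(2k)$, and the modulus is at most $\exp(-(\log L)^2/(4k))$. By the moment–cumulant formula, unbalanced lists contribute negligibly.

*Balanced lists.* Let $f_0$ be the net number of arrows from $\{a,b\}$ to $o$. By (4), the term depends on $s$ only through $e^{\mathrm if_0s}$. So only $f_0\ne0$ matters.

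Balance forces the same net flow $f_0$ between each of the $q$ pairs of consecutive levels. Hence $k\ge q|f_0|$. Since $k\le q+1$ and $q\ge2$, we get $|f_0|=1$. Each pair of consecutive levels then carries an odd number of arrows, and therefore exactly one.

The entries $(o,1)$, $(1,o)$ and $(o,o)$ do not depend on $\xi$, so including one makes the cumulant zero. Every surviving term thus has $k\ge q$ and contains exactly one factor $W$ or $\overline W$.

Integrate over the other $k-1$ frequencies. The surviving part of $\bar F_k$ takes the form

$$\int_0^\pi\big(W\chi_1+\overline W\chi_2\big)\,d\omega,\qquad\|\chi_1(\omega)\|,\ \|\chi_2(\omega)\|\lesssim m^kL^{1-k}=L\mu^k,$$

where $\chi_1,\chi_2$ are deterministic and polynomial-valued. Let $K_{k,\ell}$ be the real part of this expression with $w_\ell$ in place of $W$. The second inequality of (5), applied coefficientwise, proves (10).

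If $q=1$, there are no inner nodes, and $\partial_sA$ already has the displayed form with $k=1$. So (8)–(10) hold with $\bar F_1=\partial_sA$ and $\bar F_2=Z=0$.

For every $q$, orthogonality of the signs gives $\mathbb E\|\sum_\ell\zeta_\ell K_{q+1,\ell}\|^2\lesssim L\mu^{2q+2}$. Write $K_\ell=K_{q,\ell}$. Averaging (8) over $\zeta$ and using (iii), (9) and (10),

$$\|\partial_s\mathbb Ee^A\|_{\mathcal F}\lesssim\mu+(\log L)^q\sqrt L\,\mu^{q+1}+\Big\|\sum_\ell K_\ell\,\mathbb E[\zeta_\ell e^A]\Big\|_{\mathcal F}. \tag{11}$$

### C.4 Summation by parts in the signs

It remains to bound the last term of (11). This is where the forbidden lags are used.

Write $A=A_\ell+\zeta_\ell Y_\ell$, where $A_\ell$ and $Y_\ell$ do not depend on $\zeta_\ell$. We claim that, for all real vectors $c$,

$$\Big\|\sum_\ell c_\ell Y_\ell\Big\|^2\lesssim\mu|c|^2\quad\text{for good }\zeta, \tag{12}$$

$$\mathbb E\Big\|\sum_\ell c_\ell Y_\ell\Big\|^2\lesssim(\mu^2+r_*/L)\,|c|^2. \tag{13}$$

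Put $U=\sum_\ell c_\ell w_\ell$ and $U_1=\sum_\ell c_\ell\zeta_\ell|w_\ell|^2$. Then $\sum_\ell c_\ell Y_\ell=Q[F]$, where $F$ is Hermitian and vanishes outside row and column $o$. Its off-diagonal entries there are those of $\Phi^s$, with $W$ replaced by $U$. Its diagonal entry is

$$F_{oo}=2c_\lambda\operatorname{Re}(U\overline W-U_1).$$

By (5), $\|U\|_2^2\lesssim|c|^2/L$. By Cauchy–Schwarz and (6), $|U_1|^2\lesssim\sum_\ell c_\ell^2|w_\ell|^2$, so $\|U_1\|_2^2$ obeys the same bound. Fact (i) now gives (12).

For (13), consider the entries of row $o$ in turn.

- **Level-one nodes.** The entry is a bounded constant times $e^{-\mathrm i\omega qd}U$. Since $\widehat U$ vanishes on $\mathcal K$, it contributes $O(r_*\|U\|_2^2)=O(r_*|c|^2/L)$.

- **Inner nodes.** The entry is $U_2e^{-\mathrm i\theta_i}$, with $U_2$ deterministic and $|U_2|\le|U|$. Consider the symmetric kernel $|\mathbb Ee^{\mathrm i\theta_i(\omega')-\mathrm i\theta_i(\omega)}|$. It is negligible unless $|\omega'|$ is within $2\pi/L$ of $|\omega|$, $0$ or $\pi$. Its row integrals are thus $O(1/L)$. By Schur's test, every Fourier coefficient of the entry has mean square $O(\|U\|_2^2/L)=O(|c|^2/L^2)$.

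- **The diagonal.** By (5), for every $k$,
$$\mathbb E\big|\widehat{U\overline W}(k)\big|^2=\sum_\ell\Big|\int Ue^{\mathrm i\omega k}\overline{w_\ell}\Big|^2\lesssim\frac{|c|^2}{L^2},\qquad\mathbb E|\widehat U_1(k)|^2\le\sum_\ell c_\ell^2\|w_\ell\|_2^4\lesssim\frac{|c|^2}{L^2}.$$

Since $\sum_kr(k)\le m^2$, the last two cases contribute $O(\mu^2|c|^2)$. Column $o$ is handled by the symmetry of $r$. This proves (13).

Let $n_0=2q+4$, and let $\operatorname{th}(y)=y-y^3/3+\cdots$ be the Taylor polynomial of $\tanh y$ of degree $n_0-1$. The function $\sinh y-\operatorname{th}(y)\cosh y$ vanishes to order at least $n_0$ at zero. Expanding $\sinh$ and $\cosh$ by Taylor's formula with integral remainder therefore gives

$$\sinh y=\operatorname{th}(y)\cosh y+\sum_{j=n_0}^{2n_0}y^j\int_{-1}^1e^{vy}\,d\varrho_j(v),$$

where the $\varrho_j$ are finite signed measures depending only on $q$.

Now $\mathbb E_{\zeta_\ell}[\zeta_\ell e^A]=e^{A_\ell}\sinh Y_\ell$ and $\mathbb E_{\zeta_\ell}e^A=e^{A_\ell}\cosh Y_\ell$. Consequently,

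$$\sum_\ell K_\ell\,\mathbb E[\zeta_\ell e^A]=\mathbb E\Big[\sum_\ell K_\ell\operatorname{th}(Y_\ell)\,e^A\Big]+\sum_\ell\sum_{j=n_0}^{2n_0}\int_{-1}^1\mathbb E\big[K_\ell Y_\ell^j\,e^{A_\ell+vY_\ell}\big]\,d\varrho_j(v).$$

We bound the $\mathcal F$-norm of each part, using (iii).

*The linear term.* By (ii), (10) and (13),

$$\mathbb E\Big\|\sum_\ell K_\ell Y_\ell\Big\|^2\lesssim L\mu^{2q}(\mu^2+r_*/L).$$

*The powers $j\ge3$ in $\operatorname{th}$.* By (12), $\|Y_\ell\|^2\lesssim\mu$. Apply (ii) and (12) pointwise, with coefficients $K_\ell Y_\ell^{j-1}$. This gives

$$\Big\|\sum_\ell K_\ell Y_\ell^j\Big\|^2\lesssim L\mu^{2q+j}\le L\mu^{2q+2}.$$

*The remainder.* The exponent $A_\ell+vY_\ell$ comes from a convex combination of two PSDMs whose sign vectors differ in one place. By Section A, both have eigenvalues bounded below when one of the sign vectors is good. So the remainder has $\mathcal F$-norm

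$$\lesssim\mu^{n_0/2}\sum_\ell\|K_\ell\|\lesssim L\mu^{2q+2}\le\sqrt L\,\mu^{q+1}.$$

Substituting these bounds in (11) and integrating over $s\in[0,\pi]$ proves the lemma. ∎

## D Proof of Theorem 4.3

Use $L$ as in Section 4. As in frequency-moment estimation (Indyk and Woodruff, 2005), we treat the large coefficients directly and subsample the rest.

Take $\nu=\lfloor L^{1/3}\rfloor$. One record on $S(\nu)$ costs $O(L^{2/3})$, and $r_0\asymp L^{1/3}$. By (2), the degree-one terms of $\Gamma$ are estimated with vanishing error.

Since $q=1$, every other term has the form $\langle u,v\rangle=\sum_{|k|\le L}u_kv_k$, where $u_k=R_{ij}(k)$ and $v_k=R_{i'j'}(k)$. Both vectors have Euclidean norm at most $M$.

**Large coefficients.** Medians over $O(\log L)$ records estimate all coordinates within $\epsilon_0=O(L^{-1/6})$, with probability $1-o(1)$. Soft thresholding at $\epsilon_0$ then gives $u'$ with

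$$|u_k-u_k'|\le\min(|u_k|,2\epsilon_0),$$

and likewise $v'$. Condition on $u',v'$, and write

$$\langle u,v\rangle=\langle u',v\rangle+\langle u,v'\rangle-\langle u',v'\rangle+\langle u-u',v-v'\rangle.$$

By (2), a fresh record estimates the first two terms with variance $O(1/r_0)$. The third term is known.

**The remaining term.** Put $J=\lfloor L^{1/3}/\log L\rfloor$, and draw $\alpha,\phi$ independently and uniformly from $\mathbb R/\mathbb Z$. Let

$$\mathcal A=\{|k|\le L:\ \alpha k+\phi\in[0,1/J)\}.$$

The events $k\in\mathcal A$ are pairwise independent and have probability $1/J$.

By pigeonhole, there is a set $T\subset[0,L)$ of $\lceil L/J\rceil$ integers, depending only on $\alpha$, such that $\alpha T$ lies in an arc of length $1/J$. For $t\in T+\mathcal A$, the point $\alpha t+\phi$ lies in an arc of length $2/J$ that depends only on $\alpha$. Hence $\mathbb E|T+\mathcal A|\le6L/J$.

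Observe two fresh records on $T\cup(T+\mathcal A)$. For $k\in\mathcal A$, average over the pairs $(t+k,t)$ with $t\in T$, obtaining $\tilde u_k$ from the first record and $\tilde v_k$ from the second. The statistic

$$J\sum_{k\in\mathcal A}(\tilde u_k-u_k')(\tilde v_k-v_k')$$

is unbiased for $\langle u-u',v-v'\rangle$. Pairwise independence, together with (2) for $|T|$ pairs per lag, bounds its variance by

$$O\big(J\epsilon_0^2+J^2/L+J^3/L\big)=o(1).$$

Omit these two records if $|T+\mathcal A|>(L/J)\log L$, an event of probability $o(1)$. The schedule is independent of the observations, and its cost is always $O(L^{2/3}\log^2L)$. For fixed $p$, all values of $\Gamma$ are estimated within $\gamma/2$ with probability $1-o(1)$. Lemma 3.2 completes the proof. ∎
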